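\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\renewenvironment{proof}{\par\noindent\textit{Proof: }}{\hfill\QED\par}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\dz}{\operatorname{dz}}
\newcommand{\Sgn}{\operatorname{Sgn}}
\title{\LARGE\bf On the Limits of Prescribed Performance Differentiation\\ under Bounded Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Worst-case limits are derived for causal differentiators that keep a signal estimate within $\rho$ of the measurement and output the derivative of that estimate, under noise with a known amplitude bound $N>0$. No such differentiator has a finite worst-case error for every acceleration bound $L$. If $L$ is only known to lie in $[L_-,L_+]$ and $\rho\ge2N$ is fixed, the least achievable ratio of the error to $\sqrt{NL}$ is of order $(L_+/L_-)^{1/(2k)}$, where $k=\lfloor\rho/(2N)\rfloor$. This ratio is determined within a universal factor for all $\rho\ge2N$, and its exponent is found for higher derivatives when $\rho/(2N)$ is not an integer. For known $L$, the optimal error is exactly $4\sqrt{NL}$ at $\rho=2N$ and exactly $2\sqrt{2NL}$ at every finite $\rho\ge3.09N$.
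\end{abstract}

\section{Introduction}
Measurement noise limits the accuracy of real-time differentiation. For acceleration bound $L$ and noise bound $N$, the sliding-mode design in \cite{levant1998} has an error of order $\sqrt{NL}$, and the bounds in \cite{levant2017} show that this order is the best possible. In \cite{seeber2023}, the least worst-case error is shown to be $2\sqrt{NL}$ among causal differentiators and $2\sqrt{2NL}$ among those that are exact without noise. This theory is carried to higher derivatives in \cite{seeber2026}. These limits concern the derivative estimate alone. The tracking differentiators in \cite{han2009,levant2020} also produce a signal estimate and output its derivatives, while the adaptive design in \cite{obeid2018} confines its signal estimate by a barrier so that $L$ need not be known.

Prescribed performance methods \cite{bechlioulis2008} let the designer fix an error envelope in advance. Gkesoulis, Psillakis, Karras, Bechlioulis, and Valavanis \cite{source} apply this idea to a measurement $m$ through
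\begin{equation}\label{eq:source}
 \hat v=\dot y_d=-k_dT\bigl((y_d-m)/\rho_d(t)\bigr),
\end{equation}
where $T$ is an increasing barrier on $(-1,1)$. Their differentiator combines three properties. Its output is the derivative of the signal estimate $y_d$. That estimate stays in the chosen envelope. Finally, a single tuning gives an explicit derivative error bound for every $L$, which tends to $2\sqrt{L\rho_{d,\infty}}$ when $\rho_d\to\rho_{d,\infty}$ and $\dot\rho_d\to0$. The analysis in \cite{source} assumes exact measurements, and noise is examined by simulation. The noise limits in \cite{levant2017,seeber2023,seeber2026}, in turn, involve no envelope. How much of the three properties can be retained under noise, by \eqref{eq:source} or by any other causal design?

It is shown here that the three properties are incompatible for every $N>0$, and that the extent of the conflict is set by the integer $\lfloor\rho/(2N)\rfloor$. Each $2N$ of envelope allows order-optimal accuracy at one more scale of acceleration. The contributions are as follows.
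\begin{itemize}
\item A lower bound is proved for all causal differentiators with $\hat v=\dot y_d$, whatever their memory or structure (Theorem~\ref{thm:lower}).
\item A staircase differentiator is constructed (Theorem~\ref{thm:design}). For $L$ in a known range, averages of such differentiators match the lower bound within a universal factor (Theorem~\ref{thm:range}).
\item For known $L$, the exact optimal error is found at $\rho=2N$ and for $\rho\ge3.09N$ (Theorem~\ref{thm:known}). Every finite envelope raises the causal limit of \cite{seeber2023} by at least a factor $\sqrt2$.
\item The sharp exponent in the range of $L$ is obtained for derivatives of any order, for noninteger $\rho/(2N)>1$ (Theorem~\ref{thm:higher}).
\end{itemize}
The lower bounds concern guarantees whose settling time is uniform over signals and noises, as in \cite{source,seeber2023}. The constructions use the value of $N$ and a finite window of past measurements.

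\noindent\textit{Notation.}
All signals are scalar, $s_+:=\max\{s,0\}$, and $*$ is convolution. The set-valued sign is $\Sgn$, with $\Sgn(0)=[-1,1]$. The projection onto $[-c,c]$ is $\sat_c$, and $\dz_c(\xi):=\xi-\sat_c(\xi)$.

\section{Prescribed performance differentiation under noise}\label{sec:lower}
Fix $N>0$ and let $m=y+n$ be the measurement. For $L\ge0$, let $\mathcal S(L)$ be the class of pairs $(y,n)$ on $[0,\infty)$ such that $\dot y$ is $L$-Lipschitz, $n$ is locally Lipschitz, and $|n|\le N$. No bound on the rate of $n$ is assumed. Let $\mathcal S_0(L)$ be the subclass with $|y(0)|\le N$ and $\dot y(0)=0$.

A \emph{differentiator} is any map $m\mapsto y_d$ for which $y_d(t)$ depends only on $m|_{[0,t]}$. Its derivative estimation error is $z:=\dot y_d-\dot y$.

\begin{definition}\label{def:performance}
Let $\rho,E<\infty$. A differentiator has \emph{performance $(\rho,E)$ at $L$} if there is a time $t_*$ such that, for every pair in $\mathcal S_0(L)$, the estimate $y_d$ is locally absolutely continuous on $[t_*,\infty)$ and satisfies there
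\begin{equation}\label{eq:performance}
 |y_d-m|\le\rho,\qquad |z|\le E\quad\text{a.e.}
\end{equation}
\end{definition}

The time $t_*$ may depend on $L$. Time-varying bounds with limits $\rho$ and $E$ give performance $(\rho+\epsilon,E+\epsilon)$ for every $\epsilon>0$, so the inequalities below also restrict their steady-state values.

A signal $y$ is said to \emph{explain $m$ up to $s$ at level $L$} if $|y(0)|\le N$, $\dot y(0)=0$, and, on $[0,s]$, $\dot y$ is $L$-Lipschitz and $|m-y|\le N$. Holding the velocity and the noise constant after $s$ then gives a pair in $\mathcal S_0(L)$. By causality, the response to $m$ satisfies \eqref{eq:performance} on $[t_*,s]$ with this $y$. In particular, $|\dot y_d(s)-\dot y(s)|\le E$ whenever $s>t_*$ and $\dot y_d(s)$ exists. The use of indistinguishable signals is standard \cite{levant2017,seeber2023}. Here it is repeated on successively shorter time scales, so that the lag of $y_d$ accumulates.

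\begin{theorem}\label{thm:lower}
Let $j\ge0$ and $0\le L_0\le\dots\le L_j$, with $L_i>0$ for $i\ge1$. If one differentiator has performance $(\rho,E_i)$ at $L_i$ for $i=0,\dots,j$, then
\begin{equation}\label{eq:lower}
 \rho\ge2(j+1)N-\sum_{i=1}^{j}E_{i-1}\sqrt{8N/L_i}.
\end{equation}
\end{theorem}
\begin{proof}
\textit{Test measurement.}
Let $t_0$ exceed the $j+1$ settling times, and let $m=0$ on $[0,t_0]$. This fixes $y_d(t_0)$. Assume $y_d(t_0)\le0$, since otherwise all signals below can be replaced by their negatives. Fix $\delta>0$, put $\tau_i=\sqrt{8N/L_i}$, and set
\[
 t_i=t_{i-1}+\delta+\tau_i\quad(1\le i\le j),\qquad t_{j+1}=t_j+\delta.
\]
For $i=0,\dots,j$, let $m$ rise smoothly and monotonically from $2iN$ to $2(i+1)N$ on $[t_i,t_i+\delta]$. Elsewhere $m$ is constant.

\textit{Explaining signals.}
Let $y_0\equiv N$. For $1\le i\le j$, obtain $y_i$ from $y_{i-1}$ by adding a rest-to-rest motion on $[t_i-\tau_i,t_i]$, with acceleration $L_i$ on the first half and $-L_i$ on the second. Its displacement is $L_i\tau_i^2/4=2N$. The motions occupy disjoint intervals, so $\dot y_i$ is $L_i$-Lipschitz.

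For $l\le i$, the signal $y_i$ equals $(2l+1)N$ during the rise of $m$ that begins at $t_l$. During its $l$th motion it lies between $(2l-1)N$ and $(2l+1)N$, while $m=2lN$. On $[t_i+\delta,t_{i+1}]$ one has $m-y_i=N$. Hence $y_i$ explains $m$ up to $t_{i+1}$ at level $L_i$.

\textit{Accumulated lag.}
Since $y_i$ is constant on $[t_i,t_{i+1}]$, it follows that $|\dot y_d|\le E_i$ a.e.\ on this interval. Integration gives
\[
 y_d(t_{j+1})\le\sum_{i=1}^jE_{i-1}\tau_i+\delta\sum_{i=0}^jE_i.
\]
The envelope gives $y_d(t_{j+1})\ge2(j+1)N-\rho$. Letting $\delta\to0$ proves \eqref{eq:lower}.
\end{proof}

Throughout the rest of the paper,
\begin{equation}\label{eq:xk}
 x:=\rho/(2N),\qquad k:=\lfloor x\rfloor.
\end{equation}

\begin{corollary}\label{cor:impossible}
Performance $(\rho,E)$ at any $L$ requires $\rho\ge2N$. Under the hypotheses of Theorem~\ref{thm:lower} with $j=k$, some $i\in\{1,\dots,k\}$ satisfies
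\begin{equation}\label{eq:merge}
 E_{i-1}\ge\frac{k+1-x}{\sqrt2\,k}\sqrt{NL_i}.
\end{equation}
Moreover, for fixed $\rho$, no differentiator has a performance $(\rho,E(L))$ with finite $E(L)$ at every $L>0$.
\end{corollary}
\begin{proof}
The first claim is \eqref{eq:lower} with $j=0$. For $j=k$, one term of the sum is at least $2N(k+1-x)/k$, which is \eqref{eq:merge}. For the last claim, suppose otherwise and take $j>x$. Starting from $L_0=1$, choose $L_i\ge L_{i-1}$ recursively so that $E(L_{i-1})\sqrt{8N/L_i}\le2N/j$. Then \eqref{eq:lower} gives $\rho\ge2jN$, a contradiction.
\end{proof}

\begin{remark}
By \eqref{eq:merge}, among any $k+1$ acceleration bounds, one suffers an error of the order that belongs to the next. The test measurements are smooth with bounded derivatives, so \eqref{eq:source}, started at $y_d(0)=m(0)$, keeps its envelope on them by \cite[Thm.~1]{source}. The derivative bound in that theorem therefore has no finite counterpart under noise that holds for all $L$. This remains so for any other transform or gain and with any additional states. The link $\hat v=\dot y_d$ is essential, since without it the choice $y_d=m$ meets every envelope.
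\end{remark}

\section{Staircase differentiator design}\label{sec:design}
Choose $j\ge1$ and design levels $0<L_1\le\dots\le L_j$. Put $h_i=2\sqrt{N/L_i}$ and $V_i=2\sqrt{NL_i}$. For $t\ge h_1$, define
\[
 w_i(t)=\frac{m(t)-m(t-h_i)}{h_i},\qquad I_i=[w_i-V_i,\,w_i+V_i].
\]
Each $w_i$ is the optimal difference quotient of \cite[Thm.~4.1]{seeber2023}. For a pair in $\mathcal S(L_i)$, Taylor's formula gives
\begin{equation}\label{eq:quotient}
 |w_i-\dot y|\le2N/h_i+L_ih_i/2=V_i.
\end{equation}
Let $\Pi_i$ be the projection onto $I_i$, with $\Pi_i(\pm\infty)=w_i\pm V_i$, and set
\[
 a_i=\Pi_j\circ\dots\circ\Pi_i(-\infty),\qquad
 b_i=\Pi_j\circ\dots\circ\Pi_i(+\infty).
\]
Checking slow estimates against the intervals of faster ones follows the idea of Lepski's method \cite{lepski1990,goldenshluger1997}. Projections are nondecreasing, so for every measurement
\begin{equation}\label{eq:order}
 a_j\le\dots\le a_1\le b_1\le\dots\le b_j.
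\end{equation}
The barrier in \eqref{eq:source} is replaced by a staircase with treads of length $2N$,
\[
 F(t,\xi)=\begin{cases}
 a_i(t),&2(i-1)N<\xi<2iN,\\
 b_i(t),&2(i-1)N<-\xi<2iN.
 \end{cases}
\]
The two outer treads are extended to infinity. At a break point, $F$ is the closed interval between the adjacent values. The differentiator is
\begin{equation}\label{eq:staircase}
\begin{aligned}
 y_d&=m&&\text{on }[0,h_1],\\
 \dot y_d&\in F(t,y_d-m)&&\text{for a.e. }t\ge h_1.
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:design}
Inclusion \eqref{eq:staircase} has a unique global solution for every continuous $m$. For every $i\in\{1,\dots,j\}$ and every pair in $\mathcal S(L_i)$, with arbitrary initial values,
\begin{equation}\label{eq:designbounds}
\begin{aligned}
 |y_d(t)-m(t)|&\le2iN&&\text{for all }t\ge0,\\
 |z(t)|&\le4\sqrt{NL_i}&&\text{for a.e. }t\ge h_1.
\end{aligned}
\end{equation}
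\end{theorem}
\begin{proof}
\textit{Well-posedness.}
The right-hand side is upper semicontinuous, has nonempty compact convex values, and is bounded on bounded time intervals. Such an inclusion has a global solution \cite[\S7]{filippov1988}. By \eqref{eq:order}, $F$ is nonincreasing in $\xi$, so the distance between two solutions cannot increase. This gives uniqueness and causality.

\textit{Envelope.}
By \eqref{eq:quotient}, $\dot y\in I_l$ for every $l\ge i$. The corresponding projections fix $\dot y$ and are nondecreasing and nonexpansive. Therefore
\begin{equation}\label{eq:bracket}
 a_i\le\dot y\le b_i,\qquad b_i-a_i\le2V_i.
\end{equation}
Write $\tilde y=y_d-y$ and $\xi=y_d-m=\tilde y-n$. If $\tilde y>(2i-1)N$, then $\xi>2(i-1)N$, and \eqref{eq:order} gives $\dot y_d\le a_i\le\dot y$. In the same way, $\dot y_d\ge\dot y$ if $\tilde y<-(2i-1)N$. Since $|\tilde y(h_1)|\le N$, it follows that $|\tilde y|\le(2i-1)N$ and $|\xi|\le2iN$.

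\textit{Derivative error.}
Where $|\xi|<2iN$, both $\dot y_d$ and $\dot y$ lie in $[a_i,b_i]$, so $|z|\le2V_i$ by \eqref{eq:bracket}. Where $|\xi|=2iN$, necessarily $|\tilde y|=(2i-1)N$. Then $\tilde y$ is at an extremum, and its derivative $z$ vanishes if it exists.
\end{proof}

\begin{remark}
The jumps of $F$ can be removed. For $\sigma>0$, place the $i$th tread on $i(2N+\sigma)-2N\le|\xi|\le i(2N+\sigma)$ and interpolate linearly between treads. The right-hand side is then Lipschitz in $y_d$, and the same proof gives \eqref{eq:designbounds} with envelope $i(2N+\sigma)$.
\end{remark}

\section{Optimal accuracy and envelope selection}\label{sec:optimal}
Suppose first that $L$ is only known to lie in $[L_-,L_+]$, where $0<L_-\le L_+<\infty$. A differentiator has \emph{accuracy ratio $C$ with envelope $\rho$} if it has performance $(\rho,C\sqrt{NL})$ at every $L$ in this range. Let $C^*$ be the infimum of such ratios over all differentiators. Define $Q:=\sqrt{L_+/L_-}$ and
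\begin{equation}\label{eq:Gamma}
 \Gamma:=\sup_{j=1,2,\dots}\frac{j+1-x}{j}\,Q^{1/j}.
\end{equation}
Letting $j\to\infty$ shows that $\Gamma\ge1$.

\begin{theorem}\label{thm:range}
For all $\rho\ge2N$ and $Q\ge1$,
\begin{equation}\label{eq:universal}
 \Gamma/\sqrt2\le C^*\le41\,\Gamma.
\end{equation}
In addition,
\begin{equation}\label{eq:exponent}
 \frac{k+1-x}{\sqrt2\,k}\,Q^{1/k}\le C^*\le4\,Q^{1/k}.
\end{equation}
\end{theorem}
\begin{proof}
\textit{Lower bounds.}
Apply Theorem~\ref{thm:lower} with $L_i=L_-Q^{2i/j}$ and $E_i=C\sqrt{NL_i}$. For every $j\ge1$ this yields
\begin{equation}\label{eq:budget}
 x\ge j+1-\sqrt2\,C\,j\,Q^{-1/j},
\end{equation}
which gives both lower bounds.

\textit{A single staircase.}
Use \eqref{eq:staircase} with the $k$ levels $L_i=L_-Q^{2i/k}$. For $L\in[L_-,L_+]$, the least level $L_i\ge L$ satisfies $\sqrt{L_i}\le Q^{1/k}\sqrt L$. Theorem~\ref{thm:design} gives ratio $4Q^{1/k}$ with envelope $2kN\le\rho$. This proves \eqref{eq:exponent}.

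\textit{Averages of shifted staircases.}
A convex combination of the outputs of finitely many differentiators is a differentiator, and it has the same combination of their performances. This permits a deterministic use of the randomly shifted geometric grids known from online bidding \cite{chrobak2008}.

Put $\lambda=\ln Q$. Take $j\ge1$ and $\beta$ with
\begin{equation}\label{eq:beta}
 0<\beta\le j,\qquad (j-1)\beta\le\lambda,
\end{equation}
and let $\alpha=(\lambda+\beta)/j$, so that $\alpha\ge\beta$. For $\mu=1,\dots,M$, consider the staircase with levels
\[
 L_i=L_-\exp\bigl(2(i\alpha-\mu\beta/M)\bigr),\qquad i=1,\dots,j.
\]
Its top level is at least $L_+$. Fix $L=L_-e^{2u}$ with $0\le u\le\lambda$. Let $d_\mu$ be the least nonnegative number of the form $i\alpha-\mu\beta/M-u$ with $1\le i\le j$. By Theorem~\ref{thm:design}, this staircase has performance $(2jN,4e^{d_\mu}\sqrt{NL})$ at $L$.

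The number $d_\mu$ is the residue of $-u-\mu\beta/M$ modulo $\alpha$ in $[0,\alpha)$. Since $\beta\le\alpha$, these residues are at least $\beta/M$ apart. Thus, uniformly in $u$,
\[
 \frac1M\sum_{\mu=1}^Me^{d_\mu}\le\frac{e^\alpha}{M(1-e^{-\beta/M})}.
\]
As $M\to\infty$, the right-hand side tends to $e^\alpha/\beta\le eQ^{1/j}/\beta$. Averaging the $M$ outputs therefore achieves, with envelope $2jN$, every ratio larger than
\begin{equation}\label{eq:averaged}
 4e\,Q^{1/j}/\beta.
\end{equation}

\textit{Choice of the parameters.}
If $\lambda<k$, then \eqref{eq:exponent} gives $C^*\le4e\le4e\Gamma$.

If $k\le\lambda<k^2$, use \eqref{eq:averaged} with $j=k$ and $\beta=\lambda/k\in[1,k)$. Let $l=\lceil k/\beta\rceil$ and $\nu=\beta l/(k+l)$. From $l\le k$ and $k\le\beta l<2k$ it follows that $1/2\le\nu\le2$, and hence $\nu e^{-\nu}\ge2e^{-2}$. The term of index $k+l$ in \eqref{eq:Gamma} gives
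\[
 \Gamma\ge\frac{l}{k+l}\,Q^{1/(k+l)}=\frac{\nu e^{-\nu}}{\beta}\,Q^{1/k}.
\]
Consequently $C^*\le2e^3\Gamma$.

If $\lambda\ge k^2$, then $\beta=k$ satisfies \eqref{eq:beta} for both $j=k$ and $j=k+1$. Combine the two resulting differentiators with weights $\theta=k+1-x$ and $1-\theta$. The envelope is $2N(k+1-\theta)=\rho$, and
\[
 C^*\le\frac{4e}{k}\bigl(\theta Q^{1/k}+Q^{1/(k+1)}\bigr)\le4e(\Gamma+2\Gamma),
\]
by the terms of index $k$ and $k+1$ in \eqref{eq:Gamma}. The constants $4e$, $2e^3$, and $12e$ are all below $41$.
\end{proof}

For a fixed accuracy ratio, the envelope must thus grow logarithmically with the uncertainty in $L$.

\begin{corollary}\label{cor:selection}
Let $C>4$ and $Q>1$. Accuracy ratio $C$ is achievable with envelope $\rho=2N\lceil\ln Q/\ln(C/4)\rceil$. It is not achievable with $\rho<N\ln Q/\ln(2\sqrt2\,C)$.
\end{corollary}
\begin{proof}
The first envelope gives $4Q^{1/k}\le C$. For the second claim, let $j=\lfloor\ln Q/\ln(2\sqrt2\,C)\rfloor$. If $j\ge1$, then $\sqrt2\,CQ^{-1/j}\le1/2$, and \eqref{eq:budget} gives $\rho\ge(j+2)N$. If $j=0$, the same inequality follows from Corollary~\ref{cor:impossible}.
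\end{proof}

Suppose now that $L>0$ is known. Let $E^*(\rho)$ be the infimum of all $E$ for which some differentiator has performance $(\rho,E)$ at $L$.

\begin{theorem}\label{thm:known}
For every finite $\rho\ge2N$, one has $E^*(\rho)\ge2\sqrt{2NL}$. More precisely,
\begin{equation}\label{eq:known}
\begin{aligned}
 E^*(\rho)&=4\sqrt{NL}&&\text{if }\rho=2N,\\
 E^*(\rho)&>2\sqrt{2NL}&&\text{if }\rho<(\pi+4\sqrt2-6)N,\\
 E^*(\rho)&=2\sqrt{2NL}&&\text{if }\rho\ge(5/3+\sqrt2)N.
\end{aligned}
\end{equation}
In the first and third cases the infimum is attained.
\end{theorem}
\begin{proof}
After scaling time and amplitude, $N=L=1$.

\textit{Any finite envelope.}
Suppose performance $(\rho,E)$ holds, and let $m(t)=t^2/2$. This measurement explains itself, so $y_d-m$ is bounded and locally absolutely continuous after $t_*$. For $s>t_*+\sqrt2$, the signal
\[
 y_s(t)=m(t)+1-(t-s+\sqrt2)_+^2
\]
has acceleration $\pm1$ and explains $m$ up to $s$. Since $\dot y_s(s)=\dot m(s)-2\sqrt2$, it follows that $\dot y_d(s)-\dot m(s)\le E-2\sqrt2$ for almost every such $s$. Boundedness of $y_d-m$ forces $E\ge2\sqrt2$.

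\textit{Narrow envelopes.}
Apply the zero measurement until $t_*+2$, and take that instant as the new time origin. By symmetry assume $y_d(0)\le0$. Let
\[
 \psi(t)=-1+\tfrac12(t+2)_+^2,\qquad m=(\psi-1)_+,
\]
so that $\psi$ explains $m$ at all times. For $0<s\le S:=2\sqrt2-2$, put
\[
 \eta(s)=\sqrt{8-(s+2)^2},\quad y_s(t)=1-\tfrac12\bigl(t-s+\eta(s)\bigr)_+^2.
\]
The difference $m-y_s$ is nondecreasing, starts at $-1$, and equals $1$ at $t=s$. Thus $y_s$ explains $m$ up to $s$, and $\dot y_d(s)\le E-\eta(s)$ for a.e.\ $s\in(0,S)$.

At any such $s$, with true signal $\psi$, the noise can be raised from $-1$ to $1$ in an arbitrarily short time. Meanwhile $y_d-\psi$ is $E$-Lipschitz. The envelope therefore requires $\rho\ge\psi(s)+1-y_d(s)$, which gives
\begin{equation}\label{eq:narrow}
 \rho\ge2+\int_0^s\bigl(t+2+\eta(t)-E\bigr)\,dt,\qquad 0<s\le S.
\end{equation}
The integrand tends to $4-E$ as $t\to0$. Hence $\rho=2$ forces $E\ge4$, and Theorem~\ref{thm:design} with $j=1$ attains this value. For $s=S$, the integrals of $t+2$ and $\eta$ are $2$ and $\pi-2$. Then \eqref{eq:narrow} reads $E\ge(2+\pi-\rho)/S$, which exceeds $2\sqrt2$ when $\rho<\pi+4\sqrt2-6$.

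\textit{Attainment for wide envelopes.}
Let a bar denote the average over $[t-\sqrt2,t]$, and let $g=y-\bar y$ be the lag of this average. Taylor's formula gives $|\dot g|\le1/\sqrt2$ and, for $t\ge2$,
\[
 g(t)-\tfrac{\sqrt2}{4}\bigl(y(t)-y(t-2)\bigr)=\int_0^2G(s)\ddot y(t-s)\,ds,
\]
where $G(s)=\tfrac{\sqrt2}{4}\bigl[2-s-(\sqrt2-s)_+^2\bigr]$. This kernel is nonnegative on $[0,2]$ and has integral $\sqrt2/2-1/3$. Therefore the estimate
\[
 \hat g(t)=\tfrac{\sqrt2}{4}\bigl(m(t)-m(t-2)\bigr)
\]
satisfies $|\hat g-g|\le\gamma:=\sqrt2-1/3$. Set $y_d=m$ for $t<2$, and afterwards
\begin{equation}\label{eq:optimal}
 y_d=\bar m+\zeta,\qquad \dot\zeta\in-\tfrac1{\sqrt2}\Sgn(\zeta-\hat g),
\end{equation}
with $\zeta(2)=\hat g(2)$. This inclusion is well posed as in Theorem~\ref{thm:design}. If $|\zeta-g|>\gamma$, then $\zeta-\hat g$ and $\zeta-g$ have the same sign, so $|\zeta-g|$ does not increase. Hence $|\zeta-g|\le\gamma$. The identity $y_d-y=\bar n+\zeta-g$ now gives $|y_d-m|\le2+\gamma=5/3+\sqrt2$ and
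\[
 |z|\le|\dot{\bar n}|+|\dot\zeta|+|\dot g|\le\sqrt2+\tfrac1{\sqrt2}+\tfrac1{\sqrt2}=2\sqrt2.
\]
\end{proof}

\begin{remark}
The value $2\sqrt{2NL}$ is also the limit for exact differentiators in \cite[Prop.~3.3]{seeber2023}. Exactness is not assumed here. The first step of the proof instead uses a signal of unbounded speed, on which a finite envelope forces the derivative estimate to be correct on average. The least envelope that permits this error lies between $2.79N$ and $3.09N$.
\end{remark}

\section{Higher-order derivatives}\label{sec:higher}
Higher derivatives are named in \cite{source} as a direction for extension. Fix integers $1\le p\le r$. In this section $y^{(r)}$ is $L$-Lipschitz, and the signals in $\mathcal S_0(L)$ satisfy $|y(0)|\le N$ and $\dot y(0)=\dots=y^{(r)}(0)=0$. Definition~\ref{def:performance} is used with $z=y_d^{(p)}-y^{(p)}$ and with $y_d,\dots,y_d^{(p-1)}$ locally absolutely continuous after $t_*$.

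Put $\omega(L)=(L/N)^{1/(r+1)}$ and $Q=\omega(L_+)/\omega(L_-)$. Without an envelope, the optimal error has order $N\omega(L)^p$ \cite{levant2017,seeber2026}. Let $C_p^*$ be the infimum of all $C$ for which one differentiator has performance $(\rho,CN\omega(L)^p)$ at every $L\in[L_-,L_+]$.

\begin{theorem}\label{thm:higher}
Let $x>1$ be a noninteger. There are $c_1,c_2>0$, depending only on $r$ and $x$, such that
\begin{equation}\label{eq:higher}
 c_1Q^{p/k}\le C_p^*\le c_2Q^{p/k}
\end{equation}
for all $Q\ge1$ and $1\le p\le r$. A single differentiator gives the upper bound for all $p$.
\end{theorem}
\begin{proof}
Scale the amplitude so that $N=1$. Define $L_i$ by $\omega(L_i)=\omega_i:=\omega(L_-)Q^{i/k}$ for $i=0,\dots,k$.

\textit{Lower bound.}
Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\kappa=(2\|\chi^{(r+1)}\|_\infty)^{1/(r+1)}$. Repeat the construction of Theorem~\ref{thm:lower} with $j=k$, with $\tau_i=\kappa/\omega_i$, and with the motions $2\chi((t-t_i+\tau_i)/\tau_i)$. Their derivatives of order $r+1$ are bounded by $L_i$. As before, $|y_d^{(p)}|\le C\omega_i^p$ a.e.\ on $[t_i,t_{i+1}]$.

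The Taylor polynomial of $y_d$ of degree $p-1$ at $t_0$ is fixed by the zero measurement. By symmetry, assume it is nonpositive at $t_{k+1}$. Taylor's formula then gives
\[
 2(k+1)-\rho\le y_d(t_{k+1})\le C\sum_{i=0}^k\omega_i^p(t_{k+1}-t_i)^p.
\]
Here $t_{k+1}-t_k=\delta$, and $t_{k+1}-t_i\le k\tau_{i+1}+(k+1)\delta$ for $i<k$. Letting $\delta\to0$ yields $2(k+1-x)\le Ck(k\kappa)^pQ^{-p/k}$.

\textit{Smoothing kernel.}
Let $\rho_i=i\rho/k$ and $\epsilon=(\rho/k-2)/(1+\rho)\in(0,1)$. There is a smooth $K$ with compact support in $(0,1)$ such that
\[
 \int K=1,\quad\int s^lK(s)\,ds=0\ \ (1\le l\le r),\quad\|K\|_1\le1+\epsilon.
\]
To obtain it, fix smooth $\phi_1,\dots,\phi_r$ with compact support in $(0,1)$ such that the moment of $\phi_l$ of order $l$ is one and its other moments of orders $0,\dots,r$ vanish. They exist because the monomials are linearly independent. Take a smooth probability density $K_0$ with compact support in $(0,\sigma)$, and set $K=K_0-\sum_l\phi_l\int s^lK_0(s)\,ds$. The correction tends to zero in $L^1$ as $\sigma\to0$.

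Write $K_h(s)=K(s/h)/h$ and $A=\|K^{(r+1)}\|_1$. If $f^{(r)}$ is $D$-Lipschitz, then $|f-K_h*f|\le h^{r+1}D$, by Taylor's formula and $\|K\|_1\le2$. If $f$ is bounded, then $|(K_h*f)^{(r+1)}|\le Ah^{-r-1}\|f\|_\infty$.

\textit{Dead-zone cascade.}
Let $B=3+A\rho/\epsilon$ and $h_i^{r+1}=\epsilon/(B^{i-1}L_i)$. Starting from $u_0=0$, define for $t\ge h_1+\dots+h_i$
\begin{equation}\label{eq:cascade}
 u_i=u_{i-1}+K_{h_i}*\dz_{\rho_{i-1}}(m-u_{i-1}).
\end{equation}
Set $y_d=u_k$ for $t\ge t_*:=h_1+\dots+h_k$, and $y_d=m$ before. The errors $\tilde u_i=u_i-y$ obey
\begin{equation}\label{eq:cascadeerror}
 \tilde u_i=\tilde u_{i-1}-K_{h_i}*\tilde u_{i-1}+K_{h_i}*f_i,
\end{equation}
where $f_i=n-\sat_{\rho_{i-1}}(m-u_{i-1})$ and $|f_i|\le1+\rho_{i-1}\le\rho$.

Given $L\in[L_-,L_+]$, choose $i\ge1$ with $L_{i-1}\le L\le L_i$. Let $D_l$ be the Lipschitz constant of $\tilde u_l^{(r)}$. Then $D_0\le L_i$, and \eqref{eq:cascadeerror} gives $D_l\le3D_{l-1}+A\rho h_l^{-r-1}$. By induction, $D_l\le B^lL_i$ for $l\le i$. A second use of \eqref{eq:cascadeerror} gives
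\[
\begin{aligned}
 |\tilde u_i|&\le h_i^{r+1}D_{i-1}+(1+\epsilon)(1+\rho_{i-1})\\
 &\le1+\rho_{i-1}+\epsilon(1+\rho)=\rho_i-1.
\end{aligned}
\]
Thus $|m-u_i|\le\rho_i$, and every later dead zone in \eqref{eq:cascade} returns zero. On $[t_*,\infty)$ it follows that $y_d=u_i$ and $|y_d-m|\le\rho$.

\textit{Derivative errors.}
The Landau--Kolmogorov inequality on a half-line \cite{schoenberg1970} states that a bounded $f$ with $D$-Lipschitz $f^{(r)}$ satisfies
\[
 \|f^{(p)}\|_\infty\le c(r)\|f\|_\infty^{1-p/(r+1)}D^{p/(r+1)}.
\]
Apply it to $\tilde u_i$ with $\|\tilde u_i\|_\infty\le\rho$ and $D=B^kL_i$. Since $B$ depends only on $r$ and $x$, this gives $|z|\le c_2\omega_i^p\le c_2Q^{p/k}\omega(L)^p$.
\end{proof}

\section{Numerical illustration}\label{sec:numerical}
The values in this section are evaluations of the bounds, not simulations. The noise test in \cite{source} has $N=10^{-4}$ and $L=1.6$, with steady-state envelopes $5\times10^{-6}$ and $4\times10^{-3}$. The first is below $2N$. By Corollary~\ref{cor:impossible}, no differentiator with this envelope has a finite worst-case error, although the error is finite for the three-frequency noise used there. For the second, Theorem~\ref{thm:known} gives the optimal worst-case error $0.0358$, which \eqref{eq:optimal} already attains with envelope $3.09\times10^{-4}$.

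Table~\ref{tab:range} shows the effect of a wide uncertainty in $L$. Doubling the narrowest admissible envelope improves the optimal ratio by a factor of more than $17$.

\begin{table}[h]
\caption{Bounds \eqref{eq:exponent} on $C^*$ for $L_+/L_-=10^8$.}
\label{tab:range}\centering
\begin{tabular}{ccc}\hline
$\rho$ & Lower bound & Staircase \eqref{eq:staircase}\\\hline
$2N$ & 7071 & 40000\\
$4N$ & 35.3 & 400\\
$6N$ & 5.07 & 86.2\\\hline
\end{tabular}
\end{table}

\section{Conclusions}
Under bounded noise, a differentiator whose output is the derivative of a signal estimate with envelope $\rho$ can be order-optimal at $\lfloor\rho/(2N)\rfloor$ arbitrarily separated acceleration scales, and at no more. The guarantee of \cite{source} for all acceleration bounds at once therefore depends on exact measurements. The exact value of $E^*(\rho)$ for $2N<\rho<(5/3+\sqrt2)N$ is left open, as are the sharp constants in \eqref{eq:universal} and the case of integer $\rho/(2N)$ for $r\ge2$. The corresponding limits in closed loop are not addressed.

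\begin{thebibliography}{99}
\bibitem{levant1998} A. Levant, ``Robust exact differentiation via sliding mode technique,'' \emph{Automatica}, vol.~34, no.~3, pp.~379--384, 1998.
\bibitem{levant2017} A. Levant, M. Livne, and X. Yu, ``Sliding-mode-based differentiation and its application,'' in \emph{Proc. 20th IFAC World Congress}, 2017.
\bibitem{seeber2023} R. Seeber and H. Haimovich, ``Optimal robust exact differentiation via linear adaptive techniques,'' \emph{Automatica}, vol.~148, 2023, arXiv:2111.12638.
\bibitem{seeber2026} R. Seeber and H. Haimovich, ``Deterministically optimal robust exact differentiators of arbitrary order,'' arXiv:2609.15564, 2026.
\bibitem{han2009} J. Han, ``From PID to active disturbance rejection control,'' \emph{IEEE Trans. Ind. Electron.}, vol.~56, no.~3, pp.~900--906, 2009.
\bibitem{levant2020} A. Levant and M. Livne, ``Robust exact filtering differentiators,'' \emph{Eur. J. Control}, vol.~55, 2020.
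\bibitem{obeid2018} H. Obeid, L. Fridman, S. Laghrouche, M. Harmouche, and M. A. Golkani, ``Adaptation of Levant's differentiator based on barrier function,'' \emph{Int. J. Control}, vol.~91, no.~9, 2018.
\bibitem{bechlioulis2008} C. P. Bechlioulis and G. A. Rovithakis, ``Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance,'' \emph{IEEE Trans. Autom. Control}, vol.~53, no.~9, pp.~2090--2099, 2008.
\bibitem{source} A. K. Gkesoulis, H. E. Psillakis, G. C. Karras, C. P. Bechlioulis, and K. P. Valavanis, ``On prescribed performance differentiation and output-feedback tracking control of uncertain Euler--Lagrange systems,'' arXiv:2611.35947, 2026.
\bibitem{lepski1990} O. V. Lepskii, ``On a problem of adaptive estimation in Gaussian white noise,'' \emph{Theory Probab. Appl.}, vol.~35, no.~3, pp.~454--466, 1990.
\bibitem{goldenshluger1997} A. Goldenshluger and A. Nemirovski, ``On spatially adaptive estimation of nonparametric regression,'' \emph{Math. Methods Statist.}, vol.~6, no.~2, pp.~135--170, 1997.
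\bibitem{filippov1988} A. F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.
\bibitem{chrobak2008} M. Chrobak, C. Kenyon, J. Noga, and N. E. Young, ``Incremental medians via online bidding,'' \emph{Algorithmica}, vol.~50, no.~4, pp.~455--478, 2008.
\bibitem{schoenberg1970} I. J. Schoenberg and A. Cavaretta, ``Solution of Landau's problem concerning higher derivatives on the halfline,'' MRC Tech. Summary Rep. 1050, Univ. of Wisconsin, 1970.
\end{thebibliography}
\end{document}
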